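# ℓ₀ Factor Analysis: Sharp Limits of Polynomial-Time Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ℓ₀ Factor Analysis model of Wang, Zhu and Liu splits a $p\times p$ covariance matrix into a part of small trace and a sparse part. Its theory guarantees local optimality. This article determines how far that guarantee can be made global in polynomial time. Suppose that the data admit an exact decomposition whose noise covariance is spectrally comparable to the diagonal of the data, and whose communalities are at most a constant times their average. A randomized algorithm then attains the objective value of that decomposition within a factor $O(p^{1/3}\log p)$. On the same class, the factor $p^{1/3-\varepsilon}$ is NP-hard when the weight of the misfit term is polynomially large. For such weights, $p^{1/5-\varepsilon}$ is NP-hard on data with condition number close to one. For arbitrary data and any fixed tuning parameters, $p^{2-\varepsilon}$ is NP-hard, while one of two explicit P-stationary points attains $p^2$.

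## I. Introduction

Factor Analysis (FA) explains $p$ observed variables through a few hidden ones. The observed vector is modeled as $\Gamma u+w$, where

- $\Gamma$ is a loading matrix with $p$ rows,
- $u\sim\mathcal N(0,I)$ collects the factors,
- and $w\sim\mathcal N(0,\hat S)$ is noise independent of $u$.

Its covariance is $\hat L+\hat S$ with $\hat L=\Gamma\Gamma^\top$. Classically $\hat S$ is diagonal, and the trace of $\hat L$ serves as a surrogate for its rank, see e.g. [4]. Approximate factor models allow $\hat S$ to be sparse [5], which brings FA close to robust PCA [6].

Wang, Zhu and Liu [1] penalize the number of nonzero noise covariances directly. They show that proximal stationary (P-stationary) points of the resulting problem are local minimizers, and they search for one by ADMM. Alternating minimization [2] and an interior-point method [3] have also been proposed. These works do not bound the distance from the global optimal value. Tunçel, Vavasis and Xu [7] prove NP-hardness of FA with diagonal noise, but their objective is the rank, which the model of [1] avoids.

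In this paper we find the best approximation exponent in two settings. It is $1/3$ for exactly decomposable data under two regularity assumptions, with the tuning parameters part of the input. It is $2$ for arbitrary data. To our knowledge these are the first approximation bounds for the model. The lower bounds concern all feasible points, so they cover any P-stationary point found in polynomial time.

The reductions start from sparse solutions of linear systems. Almost-polynomial inapproximability over the reals is known under quasi-polynomial complexity assumptions [8], [9], [10]. Polynomial and nearly linear factors were recently obtained for binary codes [11], [12]. We need a real version that is robust in the $\ell_1$ norm. It is only a tool here, but we know of no published statement of it, so a proof is included.

### A. Organization

Section II states the problem and the results. Section III gives the algorithm. Sections IV and V prove the lower bounds for regular and arbitrary data, and Section VI concludes. The Appendix proves the auxiliary hardness result.

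### B. Notation

We write $\|\cdot\|_0$ for the number of nonzero entries and $\|\cdot\|_2$ for the Euclidean or spectral norm. The all-ones vector and matrix of size $r$ are $\mathbf 1_r$ and $J_r$. For a vector $z$,
$$\operatorname{tail}_s(z):=\min_{|T|\le s}\sum_{i\notin T}|z_i|.$$
All inputs are rational, and $p\ge2$.

## II. Problem Formulation and Main Results

Given $\check\Sigma\succ0$ and $C,\mu>0$, the problem of [1] is to minimize
$$F(L,S):=\operatorname{tr}L+C\|S\|_0+\mu\,\mathcal D_{\rm KL}(L+S\,\|\,\check\Sigma)\tag{1}$$
over $L,S\succeq0$ with $L+S\succ0$, where
$$\mathcal D_{\rm KL}(\Sigma\|\check\Sigma)=\log\det(\Sigma^{-1}\check\Sigma)+\operatorname{tr}(\Sigma\check\Sigma^{-1})-p.$$
We keep the additive constants in the divergence, so all three terms are nonnegative. The optimal value is $F^*$.

Let $f$ be the smooth part of $F$. A feasible pair is *P-stationary* [1] if there are $\gamma>0$ and $\Lambda,\Theta\succeq0$ with the following properties:

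- $\operatorname{tr}(\Lambda L)=\operatorname{tr}(\Theta S)=0$ and $\nabla_Lf=\Lambda$;
- zeroing the entries of modulus at most $\sqrt{2\gamma C}$ in $S-\gamma(\nabla_Sf-\Theta)$ returns $S$.

Let $D=\operatorname{diag}(d_1,\dots,d_p)$ be the diagonal of $\check\Sigma$, and fix an integer $\kappa\ge1$.

**Assumption 1.** $\check\Sigma=\hat L+\hat S$, where $\hat L\succeq0$ and $\kappa^{-1}D\preceq\hat S\preceq\kappa D$.

**Assumption 2.** The communalities satisfy $\max_i\hat L_{ii}\le\kappa\operatorname{tr}(\hat L)/p$.

These are versions of the conditions of well-conditioned noise and bounded loadings in [5]. They allow strong factors and very unequal variances.

**Theorem 1.** *There is a randomized polynomial-time algorithm with the following property. If some unknown pair $(\hat L,\hat S)$ satisfies Assumptions 1 and 2, then with probability at least $4/5$ it returns a feasible pair with*
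$$F(L,S)\le O_\kappa(p^{1/3}\log p)\,F(\hat L,\hat S).$$
*The bound is uniform in $C$ and $\mu$.*

**Theorem 2.** *Fix $\varepsilon,C>0$ and let $\mu\ge Cp^9$.*

1. *Given $\check\Sigma$ and $B$, it is NP-hard to distinguish the case $F^*>p^{1/3-\varepsilon}B$ from the case that some pair satisfying Assumptions 1 and 2 with $\kappa=2$ has $F(\hat L,\hat S)\le B$.*
2. *For $\check\Sigma$ of condition number at most $1+\varepsilon$, the same holds with $1/5$ in place of $1/3$ and with Assumption 2 omitted.*

Thus, for $\kappa\ge2$, the exponent in Theorem 1 cannot be lowered unless NP ⊆ BPP.

**Theorem 3.** *Fix any $C,\mu,\varepsilon>0$.*

1. *The pairs $(0,\check\Sigma)$ and $((\check\Sigma^{-1}+I/\mu)^{-1},0)$ are P-stationary, and the better one has value at most $p^2F^*$.*
2. *Approximating $F^*$ within $p^{2-\varepsilon}$ is NP-hard.*

The lower bounds rest on the next result, which is proved in the Appendix.

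**Proposition 1.** *Fix $0<\varepsilon<1/10$. Given a nonempty rational affine space $\mathcal A\subset\mathbb R^n$, it is NP-hard to distinguish:*

- *(Yes) $\mathcal A$ contains an integer vector $z$ with $\|z\|_1\le k:=\lfloor n^\varepsilon\rfloor$;*
- *(No) every $z\in\mathcal A$ has $\operatorname{tail}_{n^{1-\varepsilon}}(z)\ge n^{-\varepsilon}$.*

We write $\mathcal A=y+\mathcal W$ with $y\perp\mathcal W$, and let $P$ be the orthogonal projector onto $\mathcal W$. We may take $n$ larger than any given constant. We may also assume $\|y\|_2\le k$. Otherwise the instance is negative and can be replaced by the negative instance $\{\mathbf 1_n/n\}$.

## III. Approximation Algorithm

The algorithm combines a perspective relaxation [13] with entrywise sampling [14]. The sampling error is absorbed by moving a diagonal matrix from $S$ to $L$.

Let Assumption 1 hold. Suppose for now that we know $s=\|\hat S\|_0\ge p$ and positive numbers $\tau_i\ge\hat L_{ii}$. Put
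$$\alpha=\lceil p^{1/3}\rceil,\qquad \eta_i=\min\{\alpha\tau_i,d_i\},\qquad H=\operatorname{diag}(\eta_i).$$
Call $i$ *large* if $d_i>\alpha\tau_i$. We always have $\hat L_{ii}\le\eta_i$, and $\hat L_{ii}\le\eta_i/\alpha$ for large $i$. Hence
$$\hat L_{ij}^2\le\eta_i\eta_j/\alpha\quad\text{if $i$ or $j$ is large.}\tag{2}$$
Let $\Omega$ consist of the diagonal and all pairs with a large index and $\check\Sigma_{ij}^2>\eta_i\eta_j/\alpha$. By (2), $\Omega$ lies in the support of $\hat S$.

### A. Convex relaxation

For symmetric matrices $T=[t_{ij}]$ and $X=[x_{ij}]$, write $z_{ij}=t_{ij}/\sqrt{\eta_i\eta_j}$ and consider
$$\frac{D}{2\kappa}\preceq T\preceq\check\Sigma,\qquad \operatorname{tr}(\check\Sigma-T)\le2\sum_i\tau_i,\qquad x_{ij}>0,\qquad\sum_{i,j}x_{ij}\le2s,\tag{3}$$
$$\sum_{j:(i,j)\notin\Omega}\frac{z_{ij}^2}{x_{ij}}\le\frac4\alpha\sum_jx_{ij}+2\kappa^2\quad\text{for every }i.\tag{4}$$

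**Lemma 1.** *A solution of (3)–(4) can be found in polynomial time.*

*Proof.* Let $\theta=\min_i\{p^{-2},\tau_i/2,d_i/(4\kappa)\}$. Take $T=\hat S-\theta I$, with $x_{ij}=1+\theta$ on the support of $\hat S$ and $x_{ij}=\theta$ elsewhere. Then (3) holds strictly.

Consider (4). A pair outside $\Omega$ with a large index has $z_{ij}^2\le4/\alpha$ by (2), and $z_{ij}=0$ off the support of $\hat S$. The other pairs have $\eta_i\eta_j=d_id_j$. They contribute at most $\kappa^2$ to each row, since $\|D^{-1/2}\hat SD^{-1/2}\|_2\le\kappa$. Thus (4) holds with slack $\kappa^2$.

The solution set is convex and bounded. By these slacks it contains a ball whose radius has polynomial bit length, so the ellipsoid method [16] finds a point in it. ∎

### B. Rounding

**Algorithm 1.** Let $\lambda=\lceil200\kappa^4\ln(20p)\rceil$.

1. Solve (3)–(4). Call row $i$ *busy* if $\sum_jx_{ij}>\alpha^2$.
2. Set $q_{ij}=1$ if $(i,j)\in\Omega$ or if $i$ or $j$ is busy. Otherwise let $q_{ij}$ be $\min\{1,\lambda(\alpha x_{ij}+z_{ij}^2/x_{ij})\}$, rounded up to a power of two.
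3. Independently for $i\le j$, set $t'_{ij}=t'_{ji}=t_{ij}/q_{ij}$ with probability $q_{ij}$, and zero otherwise.
4. Return $S=T'-H/(4\kappa)$ and $L=\check\Sigma-S$.

**Lemma 2.** *With probability at least $4/5$, the output satisfies $L,S\succeq0$, $\operatorname{tr}L\le3\alpha\sum_i\tau_i$, and $\|S\|_0=O_\kappa(\alpha s\log p)$.*

*Proof.* We use the matrix Bernstein inequality [15, Thm. 1.4]. For independent centered symmetric $p\times p$ matrices with $\|Y_l\|_2\le b$ and $\|\sum_l\mathbb EY_l^2\|_2\le v$, it states that
$$\Pr\Big\{\big\|\textstyle\sum_lY_l\big\|_2\ge t\Big\}\le2p\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).$$
Apply it to $H^{-1/2}(T'-T)H^{-1/2}$, with one summand for each unordered pair with $q_{ij}<1$. Such pairs have $q_{ij}\ge2\lambda|z_{ij}|$, so we may take $b=1/(2\lambda)$. The variance matrix is diagonal and vanishes on busy rows. By (4), its other entries are at most
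$$\frac{4\alpha+2\kappa^2}{\lambda\alpha}\le\frac{6\kappa^2}{\lambda}.$$

For $t=1/(4\kappa)$ the failure probability is at most $1/10$. Outside this event, since $H\preceq D$,
$$0\preceq T-H/(2\kappa)\preceq S\preceq T\preceq\check\Sigma .$$
Also $\operatorname{tr}L=\operatorname{tr}(\check\Sigma-T)+\operatorname{tr}H/(4\kappa)\le3\alpha\sum_i\tau_i$.

There are at most $2s/\alpha^2$ busy rows. Summing (4) over $i$ therefore gives
$$\mathbb E\|S\|_0\le s+\frac{4ps}{\alpha^2}+2\lambda\Big(2\alpha s+\frac{8s}\alpha+2\kappa^2p\Big)=O_\kappa(\alpha s\log p).$$
Markov's inequality completes the proof. ∎

*Proof of Theorem 1.* Run Algorithm 1 for all integers $s\in[p,p^2]$ and all constant profiles $\tau_i=\tau\in\{C,2C,4C,\dots\}$ up to $2\max\{C,\operatorname{tr}\check\Sigma\}$. Discard unsuccessful runs and keep the best feasible output.

One run has the correct $s$ and satisfies $\tau\ge\max_i\hat L_{ii}$ and
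$$p\tau\le2\max\{Cp,\kappa\operatorname{tr}\hat L\}\le2\kappa F(\hat L,\hat S).$$
Its output has zero divergence, so Lemma 2 gives the bound. ∎

*Remark 1.* A small residual can be accommodated. Suppose that the assumptions hold except that $\check\Sigma=\hat L+\hat S+W$, where $-\delta D\preceq W\preceq\delta D$ for a known $\delta\le1/(2\kappa)$. Apply Lemma 2 to $(\hat L+W+\delta D,\ \hat S-\delta D)$, with constant $2\kappa$ and $\tau_i=\tau+2\delta d_i$. The value obtained is at most $O_\kappa(p^{1/3}\log p)$ times $\operatorname{tr}\hat L+C\|\hat S\|_0+\delta\operatorname{tr}\check\Sigma$.

## IV. Lower Bounds for Regular Data

We first record what a small divergence implies.

**Lemma 3.** *If $\mathcal D_{\rm KL}(\Sigma\|\check\Sigma)\le\rho$, then $e^{-\rho-1}\check\Sigma\preceq\Sigma\preceq(2\rho+2)\check\Sigma$. If also $\rho\le1/4$, then $\|\Sigma-\check\Sigma\|_2\le2\sqrt\rho\,\|\check\Sigma\|_2$.*

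*Proof.* The divergence is the sum of the nonnegative numbers $t-1-\log t$ over the eigenvalues $t$ of $\check\Sigma^{-1/2}\Sigma\check\Sigma^{-1/2}$. This function is at least $-1-\log t$ and at least $t/2-1$. It is at least $(t-1)^2/4$ for $t\le2$, and exceeds $1/4$ for $t>2$. ∎

### A. Construction

Multiplying $\check\Sigma,C,\mu$ by a common factor multiplies the optimal value by that factor, so we take $C=1$. Start from an instance of Proposition 1. The model has $n$ groups of $r$ variables and $m$ further variables called *probes*. Set
$$E=\begin{bmatrix}P\otimes J_r&\sqrt r\,(y\otimes\mathbf 1_r)\mathbf 1_m^\top\\ \sqrt r\,\mathbf 1_m(y\otimes\mathbf 1_r)^\top&rk^2J_m\end{bmatrix},\qquad \check\Sigma=E+\begin{bmatrix}aI&0\\0&n^{10}I\end{bmatrix}.$$
The two parts of Theorem 2 use the following parameters.

| Part | $r$ | $m$ | $a$ | $p$ |
|---|---|---|---|---|
| 1 | $n^2$ | $n^3$ | $2$ | $2n^3$ |
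| 2 | $n^4$ | $n$ | $n^{10}$ | $n^5+n$ |

In both parts $mr=n^5$, $\|E\|_2\le n^6$ and $\|\check\Sigma\|_2\le2n^{10}$. In Part 2 the condition number is $1+o(1)$.

**Lemma 4.** *We have $\check\Sigma\succ0$. In the Yes case some pair with $F(\hat L,\hat S)\le6n^{5+2\varepsilon}$ satisfies Assumption 1 with $\kappa=2$. In Part 1 it also satisfies Assumption 2.*

*Proof.* Let $z\in\mathcal A$ have $\|z\|_2\le k$. Then $y-z\in\mathcal W$ and $\|y-z\|_2\le k$. Give each variable of group $g$ the loading vector $(Pe_g,0)$, and each probe the vector
$$\sqrt r\,\Big(y-z,\ \sqrt{k^2-\|y-z\|_2^2}\Big).$$
Let $\hat L$ be their Gram matrix. Then $\hat S=\check\Sigma-\hat L$ has diagonal blocks $aI$ and $n^{10}I$. Its off-diagonal block is $\sqrt r(z\otimes\mathbf 1_r)\mathbf 1_m^\top$, of norm at most $kr\sqrt m$.

It follows that $D^{-1/2}\hat SD^{-1/2}$ has diagonal entries in $[2/3,1]$ and an off-diagonal part of norm $o(1)$. This gives Assumption 1, and the choice $z=y$ shows that $\check\Sigma\succ0$ for every instance.

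In Part 1 the probes have the largest communality and form half of the variables, which gives Assumption 2. Finally, the vector of the Yes case has $\|z\|_0\le k$, so
$$F(\hat L,\hat S)\le(nr+mrk^2)+(p+2mrk)\le6n^{5+2\varepsilon}.\qquad∎$$

### B. Analysis of negative instances

**Lemma 5.** *In the No case, $F^*>n^{6-3\varepsilon}$.*

*Proof.* Suppose that $F(L,S)\le n^{6-3\varepsilon}$. Since $\mu\ge p^9$, Lemma 3 shows that $W:=L+S-\check\Sigma$ has $\|W\|_2\le1$.

Let $b_j$ be $L_{jj}$ plus the number of nonzero entries in row $j$ of $S$. These numbers sum to at most $mrn^{1-3\varepsilon}$, so some probe $i$ has $b_i\le rn^{1-3\varepsilon}$.

We claim that there is a set $G$ of grouped variables, omitting at most $2rn^{1-3\varepsilon}$ of them, such that
$$S_{G,i}=0,\qquad L_{GG}\preceq E_{GG}+(3r/n^2)I.\tag{5}$$

*Part 1.* Omit the variables $j$ with $S_{ji}\ne0$. Because $S\succeq0$, we have $L_{GG}\preceq\check\Sigma_{GG}+W_{GG}\preceq E_{GG}+3I$.

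*Part 2.* Omit also the variables with $b_j>n$, of which there are at most $rn^{1-3\varepsilon}$. Consider
$$(L-E-W)_{GG}=(aI-S)_{GG}.$$
The right side has at most $n+1$ nonzero entries per row. The entries of the left side have modulus at most $n+2$. Hence $\|(L-E)_{GG}\|_2\le(n+1)(n+2)+1\le3n^2$, which proves (5).

Now let $\omega\in\mathbb R^G$ be a unit vector orthogonal to $(w\otimes\mathbf 1_r)_G$ for all $w\in\mathcal W$. Then $E_{GG}\omega=0$. From $L\succeq0$ and (5),
$$(\omega^\top L_{G,i})^2\le L_{ii}\,\omega^\top L_{GG}\omega\le3r^2n^{-1-3\varepsilon}.$$
On the other hand, $L_{G,i}=\sqrt r(y\otimes\mathbf 1_r)_G+W_{G,i}$. So some $z\in y+\mathcal W$ satisfies
$$\sqrt r\,\|(z\otimes\mathbf 1_r)_G\|_2\le\sqrt3\,rn^{-(1+3\varepsilon)/2}+1\le2rn^{-(1+3\varepsilon)/2}.$$

Let $T$ index the groups with fewer than half of their members in $G$. Then $|T|\le4n^{1-3\varepsilon}\le n^{1-\varepsilon}$. The last display gives $\|z_{T^c}\|_2^2\le8n^{-1-3\varepsilon}$, and hence $\|z_{T^c}\|_1^2\le8n^{-3\varepsilon}<n^{-2\varepsilon}$. This contradicts the No case. ∎

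*Proof of Theorem 2.* Lemmas 4 and 5 give a gap of $n^{1-5\varepsilon}/6$. The dimension is $\Theta(n^3)$ in Part 1 and $\Theta(n^5)$ in Part 2. It remains to take the $\varepsilon$ of Proposition 1 sufficiently small. ∎

## V. The Threshold for Arbitrary Data

Without regularity, every column of $S$ can be forced close to one subspace. Symmetry then squares the sparsity gap, as it squares the distance of a tensor code.

*Proof of Theorem 3.* We have $\nabla_Sf=\mu(\check\Sigma^{-1}-(L+S)^{-1})$ and $\nabla_Lf=I+\nabla_Sf$. The first pair in Point 1) is P-stationary with $\Lambda=I$, $\Theta=0$ and small $\gamma$. The second is P-stationary with $\Lambda=\Theta=0$ and $\gamma\le2C$.

By convexity, the second pair is optimal among those with $S=0$. Every pair with $S\ne0$ costs at least $C$, whereas $F(0,\check\Sigma)\le Cp^2$. This proves Point 1).

For Point 2), take $p=n+1$ with indices $0,\dots,n$. Put
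$$\rho=Cp^2/\mu,\qquad G=4^{\lceil\rho\rceil+2},\qquad Q=G^2n^6,\qquad v=(1,y),$$
and define
$$\Sigma_0=vv^\top+nQ^2(0\oplus P)+Q^{-4}I,\qquad\Delta=\operatorname{diag}\Big(Q,\frac1{nQ},\dots,\frac1{nQ}\Big),\qquad\check\Sigma=\Delta\Sigma_0\Delta .$$
All numbers have polynomial bit length. The diagonal entries of $\Sigma_0$ are at most $3nQ^2$.

*Yes case.* Let $x=(1,z)=v+w$, so that $w\in0\oplus\mathcal W$ and $\|w\|_2^2\le n$. By Cauchy–Schwarz,
$$(1-Q^{-2})xx^\top\preceq vv^\top+Q^2ww^\top\preceq\Sigma_0.$$
Take $S=(1-Q^{-2})\Delta xx^\top\Delta$ and $L=\check\Sigma-S\succeq0$. Then $L_{00}\le2$, and $L_{jj}\le3/n$ for $j\ge1$. Hence $F^*\le5+C(k+1)^2$.

*No case.* Suppose that $F(L,S)\le Cn^{2-2\varepsilon}$, and write $S_0=\Delta^{-1}S\Delta^{-1}$. Lemma 3 gives
$$S_0\preceq G\Sigma_0,\qquad(S_0)_{00}\ge2/G-Cp^2/Q^2\ge1/G.$$
Let $\mathcal V$ be the span of $v$ and $0\oplus\mathcal W$. For a unit vector $\omega\perp\mathcal V$,
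$$|\omega^\top S_0e_j|\le\sqrt{GQ^{-4}\cdot3GnQ^2}\le\zeta:=\frac1{8Gn^4}.$$
Thus every column of $S_0$ lies within $\zeta$ of $\mathcal V$.

Consider a column whose zeroth entry $c$ has $|c|\ge1/(2Gn^2)$. Its projection onto $\mathcal V$ is $c'(1,z)$ with $z\in\mathcal A$ and $|c'|\ge3|c|/4$. By the No case, more than $n^{1-\varepsilon}$ entries of $z$ have modulus at least $n^{-2}$. The corresponding entries of the column have modulus at least $|c|/(2n^2)$.

This applies to column $0$. By symmetry, it then applies to more than $n^{1-\varepsilon}$ other columns. Hence $\|S\|_0>n^{2-2\varepsilon}$, a contradiction.

The gap is $\Omega(n^{2-4\varepsilon})$, and rescaling $\varepsilon$ completes the proof. ∎

## VI. Conclusion

For exactly decomposable data satisfying Assumptions 1 and 2, the objective value of the underlying decomposition can be approached within $O(p^{1/3}\log p)$. The exponent is optimal for large $\mu$ unless NP ⊆ BPP. On arbitrary data, no deterministic polynomial-time method improves by a power of $p$ on the worst-case ratio of two explicit P-stationary points, unless P = NP.

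We have not determined the exact exponent for well-conditioned $\check\Sigma$, nor whether Assumption 2 can be removed from Theorem 1.

## Appendix: Proof of Proposition 1

The proof represents an assignment by sparse tables of hash values, an idea also used in [11]. The tables are shrunk recursively, in the spirit of proof composition [19]. The gap is then enlarged by self-composition, cf. [8].

Notation here is local, and $\|\cdot\|$ is the $\ell_1$ norm. For a map $h$ on a finite set $X$ and $\nu\in\mathbb R^X$, the *pushforward* is $(h\nu)(\xi)=\sum_{h(x)=\xi}\nu(x)$. It increases neither $\|\nu\|$ nor $\|\nu\|_0$.

### A. Lossless families

A family of maps $h_1,\dots,h_q$ on $X$, with $4\mid q$, is *$(K,\delta)$-lossless* if the following holds. For each $A\subset X$ with $|A|\le K$ there are *decoders* $g_a$ such that every $x\in A$ satisfies $g_a(h_ax)=x$ for at least $(1-\delta)q$ indices $a$.

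This implies $\sum_a|h_a(A)|\ge(1-\delta)q|A|$. Conversely, when $\delta q$ is an integer, this inequality for all such $A$ yields decoders by Hall's theorem. Applying $h_a$ to $r$ components of a tuple, and keeping the other components, gives a $(K,r\delta)$-lossless family.

We use the following theorem of Guruswami, Umans and Vadhan [17, Thm. 3.3]. Let $E$ be irreducible of degree $d$ over $\mathbb F_q$. For $a\in\mathbb F_q$ and polynomials $f$ of degree less than $d$, put
$$h_a(f)=\big((f^{H^i}\bmod E)(a)\big)_{0\le i<r}.$$
Then $\sum_a|h_a(A)|\ge\big(q-(d-1)(H-1)r\big)|A|$ whenever $|A|\le H^r$.

Let $1/\delta\ge8$ be a power of two and $J\ge1$ an integer. Let $b$ be the least power of two above $d(1+\log_2K)/\delta$, and take $H=b^J$, $q=bH$, $r=\lceil\log_HK\rceil$. We obtain an explicit $\mathbb F_2$-linear $(K,\delta)$-lossless family on $\mathbb F_2^d$ with
$$q=(d\log K/\delta)^{O(J)},\qquad\text{codomain size at most }qK^{1+1/J}.\tag{6}$$

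The next lemma is a variant of the $\ell_1$ isometry property of expanders [18].

**Lemma 6.** *Let $(h_a)$ be $(K,1/8)$-lossless and $|A|\le K$.*

1. *There is a linear map $G$ into $\mathbb R^A$ with $G((h_a\nu)_a)=\nu$ for all $\nu\in\mathbb R^A$, and $\|G((v_a)_a)\|\le2\operatorname{avg}_a\|v_a\|$.*
2. *For $\nu\in\mathbb R^A$ and $\sigma\ge0$, we have $\operatorname{tail}_{8\sigma}(\nu)\le2\operatorname{avg}_a\operatorname{tail}_\sigma(h_a\nu)$.*

*Proof.* Let $G_0((v_a)_a)$ be the restriction of $\operatorname{avg}_ag_av_a$ to $A$. Each point is decoded correctly for at least $3/4$ of the indices. So $\nu\mapsto G_0((h_a\nu)_a)$ is within $1/2$ of the identity in the $\ell_1$ operator norm. Composing $G_0$ with the inverse of this map proves 1).

For 2), let $R_a$ index the $\sigma$ largest entries of $h_a\nu$ in modulus. Choose $T\subset A$ maximizing
$$\tfrac34q|T|-\sum_a|h_a(T)\setminus R_a|.$$
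The maximum is nonnegative, so expansion gives $|T|\le8\sigma$. By maximality, each $T'\subset A\setminus T$ has at least $\frac34q|T'|$ hash values $(a,h_ax)$ outside the sets $R_a\cup h_a(T)$. Hall's theorem gives decoders for $A\setminus T$ that use only these values. The argument for 1) then bounds $\|\nu_{A\setminus T}\|$ as claimed. ∎

### B. Schemes of tables

Let $m$ be large, and let $Q$ be a power of two that is a sufficiently large polynomial in $m$. Put $K=Q^4$ and $\ell=10\log_2Q$. For $d\le m$, "poly" denotes a quantity bounded by an absolute polynomial in $d+\ell$. The families in this subsection come from (6) with $J=1$ and $8\le1/\delta\le\mathrm{poly}$. They have $\mathrm{poly}\le Q$ members, and their values have at most $9\log_2Q$ bits.

Let $X$ be an $\mathbb F_2$-space of dimension at most $d$, and let $\pi_1,\dots,\pi_w:X\to\mathbb F_2^\ell$ be linear. A *scheme* for these maps consists of the following linear maps:

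- *tables* $\varphi_t:X\to X_t$;
- *tests* $(t,t',\psi,\psi')$ with $\psi\varphi_t=\psi'\varphi_{t'}$;
- for each $i$, a *readout* $\beta_i$ with $\beta_i\varphi_{t(i)}=\pi_i$.

Its *width* is $\max_t\dim X_t$. The *error* $e$ of a family $u_t\in\mathbb R^{X_t}$ is the maximum of $\|\psi u_t-\psi'u_{t'}\|$ over the tests.

The scheme has *cost* $k$ if it has at most $kw$ tables and $kw$ tests, and has the following property. For $\sigma\le Q/k$ and any family of $\sigma$-sparse vectors $u_t$, there is a $k\sigma$-sparse $\nu\in\mathbb R^X$ with
$$\|\pi_i\nu-\beta_iu_{t(i)}\|\le ke\quad\text{for all }i.$$

**Lemma 7.** *There is an explicit scheme of cost poly and width at most $\lceil d/2\rceil+\ell$.*

*Proof.* Split $x=(x_1,x_2)$ into halves, and put $\pi_i'(x_2)=\pi_i(0,x_2)$. Use tables
$$U_a\text{ on }(h_ax_1,x_2),\qquad V_b\text{ on }(x_1,h_bx_2),\qquad V_i'\text{ on }(x_1,\pi_i'x_2).$$
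Test $U_a$ against $V_b$ on $(h_ax_1,h_bx_2)$, and against $V'_i$ on $(h_ax_1,\pi'_ix_2)$. Read $\pi_i$ from $V'_i$.

Let $A$ contain the values of $x_1$ occurring in the $V_b$. Define $\nu$ by applying the map $G$ of Lemma 6 to $(U_a)_a$ in the first coordinate. Its support has size at most $(q\sigma)^2\le K$. Operations on different coordinates commute, so the tests give $\|(\mathrm{id},h_b)\nu-V_b\|\le2e$.

By Lemma 6(2), a change of norm at most $4e$ makes $\nu$ an $8\sigma$-sparse vector. The last bound then becomes $6e$. The tests and Lemma 6(1) now give, in turn,
$$\|(h_a,\mathrm{id})\nu-U_a\|\le14e,\qquad\|(\mathrm{id},\pi_i')\nu-V_i'\|\le30e.\qquad∎$$

**Lemma 8.** *If $d\ge\ell^2$, there is an explicit scheme of cost poly and width at most $12\ell\sqrt d$.*

*Proof.* Let $N=\lceil\sqrt d\rceil+1$ and $M=\mathbb F_2^{N\times N}$. Take a family $(h_a)$ on $\mathbb F_2^N$ with $\delta\le1/(48N)$, viewed as $\ell\times N$ matrices. For $Y\in M$ with rows $Y_j$, put $C_a(Y)=Yh_a^\top$ and $R_b(Y)=h_bY$. The family $(C_a)$ is $(K,1/8)$-lossless.

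A *gadget* has one table for each $(a,a',j,b)$, whose space is the image of $Y\mapsto(C_a,C_{a'},Y_j,R_b)$. Every two of its tables are tested on the components they share. We write $u[\cdots]$ for the marginal on the listed components, computed from a fixed table containing them. Any other such table gives the same marginal within $e$.

*Claim. If the tables of a gadget are $\sigma$-sparse with $\sigma\le Q$, then some $8\sigma$-sparse $\nu\in\mathbb R^M$ reproduces every $u[C_a,Y_j]$ within $O(N)e$.*

First let $u$ be any family of $9\sigma$-sparse tables, and put $\Lambda(u)=\max_a\|u[C_a]\|$. Hashing the rows of $(Y_j,R_b)$ by $h_a$ gives a function of $C_a$. Hence Lemma 6(1) yields
$$\|u[Y_j,R_b]\|\le2\Lambda(u)+4e.\tag{7}$$
Let $\|\cdot\|_\Xi$ denote the norm restricted to $Y_j\in\Xi$. Hashing the columns of $(C_a,C_{a'})$ by $h_b$ gives a function of $R_b$. So, for every $\Xi$,
$$\|u[C_a,C_{a'},Y_j]\|_\Xi\le2\operatorname{avg}_b\|u[Y_j,R_b]\|_\Xi+4e.\tag{8}$$

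Take decoders $g_a$ for the at most $9\sigma Nq\le K$ values of $Y_j$ that occur in the marginals $u[Y_j,R_b]$. Let $\Xi_a=\{\xi:g_ah_a\xi\ne\xi\}$. By averaging and (7), some $a$ satisfies
$$\sum_j\operatorname{avg}_b\|u[Y_j,R_b]\|_{\Xi_a}\le\delta N(2\Lambda(u)+4e).$$
Let $\nu_1$ be the pushforward of $u[C_a]$ under rowwise decoding by $g_a$.

For any $a'$, the vectors $C_{a'}\nu_1$ and $u[C_{a'}]$ are within $e$ of two pushforwards of $u[C_a,C_{a'}]$. In a table that also contains $Y_j$, the two maps agree in row $j$ unless $Y_j\in\Xi_a$. Therefore, by (8),
$$\|C_{a'}\nu_1-u[C_{a'}]\|\le2e+2\sum_j\big(e+\|u[C_a,C_{a'},Y_j]\|_{\Xi_a}\big)\le\tfrac16\Lambda(u)+O(N)e.\tag{9}$$

Now let $u$ be $\sigma$-sparse. Write $u-\nu$ for the family obtained by subtracting the marginals of $\nu$, which has the same error. Choose $\nu$ minimizing $\Lambda_0:=\Lambda(u-\nu)$ among $8\sigma$-sparse vectors. Applying (9) to $u-\nu$ gives a $17\sigma$-sparse $\nu'$ with
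$$\Lambda_1:=\Lambda(u-\nu')\le\Lambda_0/6+O(N)e.$$
By Lemma 6(2), $\nu'$ is within $2\Lambda_1$ of an $8\sigma$-sparse vector. Thus $\Lambda_0\le3\Lambda_1$, and so $\Lambda_0=O(N)e$. Applying (7) and (8) to $u-\nu$ proves the claim.

To build the scheme, embed $X$ in the first $N-1$ rows. Let $\Pi:M\to X$ be a linear projection that ignores the last row, and write $\pi_i(\Pi Y)=\sum_{j<N}\pi_{ij}(Y_j)$. Let $O_{i1}$ overwrite the last row by $\pi_{i1}(Y_1)$, padded with zeros. For $1<j<N$, let $O_{ij}$ add $\pi_{ij}(Y_j)$ to the last row.

Use one gadget for $x$ and one for each $O_{ij}\cdots O_{i1}x$. The matrix $C_a(O_{ij}Y)$ is a linear function of $(C_a(Y),Y_j)$. Test it against $C_a$ in the next gadget, for all $a$. Read $\pi_i$ from the last row in the final gadget of chain $i$.

By the claim and Lemma 6(1), the vector decoded from each gadget is within $O(N)e$ of the $O_{ij}$-pushforward of the preceding one. These errors add along each chain. Hence the $\Pi$-pushforward of the vector decoded from the first gadget meets all readouts within $O(N^2)e$. The width is at most $4N\ell\le12\ell\sqrt d$. ∎

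**Lemma 9.** *For $X=\mathbb F_2^m$, a scheme of width at most $4\ell$ and cost $m^{O(1)}$ can be constructed in polynomial time. For large $m$, the exponent of the cost does not depend on the polynomial $Q$.*

*Proof.* In Lemmas 7 and 8, replace each test by its compositions with a lossless family. All tests then have values in $\mathbb F_2^\ell$. By Lemma 6(1), the old error is at most twice the new one, so the cost remains poly.

Given such a scheme of cost $k$, replace each table by a scheme of cost $k'$ for its test maps, its readouts and the zero map. There are at most $4kw$ such maps in total. Impose the old tests on the new readouts. Decoding the inner schemes gives $k'\sigma$-sparse outer tables with error at most $(2k'+1)e$. The composed scheme therefore has cost $5kk'$.

While $d\ge(12\ell)^4$, Lemma 8 reduces $d$ to $d^{3/4}$. The costs of these steps multiply to $m^{O(1)}$. Afterwards, $O(\log\ell)$ applications of Lemma 7 reach width $4\ell$, at total cost $\ell^{O(\log\ell)}=m^{o(1)}$. ∎

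### C. The initial gap

Take a 3-CNF formula with at most $m$ variables and $m$ clauses. Let $J\ge41$ be a constant, let $g=m^c$ for a large absolute integer $c$, and choose $g^{J+1}\le Q\le2g^{J+1}$.

Apply Lemma 9 to the maps $x\mapsto(h_ax,x|_{\mathcal C})$, for all $a$ and all clauses $\mathcal C$. We choose $c$ so that $kw$ and $(2m+1)(2k+1)$ are at most $g/m$. Consider the following linear equations in all table entries:

- every test holds exactly;
- every readout vanishes at the values that falsify its clause;
- the entries of the first readout sum to one.

Write this system as $\mathsf Au=\mathsf b$. It has at most $kw2^{4\ell}\le g^{41J}$ unknowns. A satisfying assignment gives a $0/1$ solution with at most $g/m$ ones.

Suppose that the formula is unsatisfiable, and let $u$ be a solution with $\zeta=\operatorname{tail}_{g^J}(u)$. Truncating $u$ gives a family with error at most $2\zeta$. Hence some $Q$-sparse $\nu$ meets the readouts of $u$ within $(2k+1)\zeta$. By Lemma 6(1), the part of $\nu$ falsifying any one clause has norm at most $2(2k+1)\zeta$. Every assignment falsifies a clause, so $1\le(2m+1)(2k+1)\zeta$. Thus
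$$\operatorname{tail}_{g^J}(u)\ge m/g.\tag{10}$$

### D. Amplification

For $J\le j<41J$, take from (6) a $(g^{j+1},1/8)$-lossless family $(h_a^j)$ on the coordinates of $u$, now with parameter $J$. For large $m$ these families have at most $m$ members in total. For each $j$, the sizes of the codomains sum to at most $g^{j+43}$.

In the unsatisfiable case, every solution $u$ has a pair $(j,a)$ with
$$\operatorname{tail}_{g^{j-1}}(h^j_au)\ge1/g.\tag{11}$$
To see this, put $t_j=\operatorname{tail}_{g^j}(u)$ and take the first $j\ge J$ with $t_{j+1}\le t_j/4$. Since $t_{41J}=0$, we have $j<41J$, and (10) gives $t_j\ge4^{-40J}m/g$. Apply Lemma 6(2) to the $g^{j+1}$ largest entries of $u$, and then add the other entries back. This yields
$$\operatorname{avg}_a\operatorname{tail}_{g^{j-1}}(h^j_au)\ge\tfrac12(t_j-t_{j+1})-t_{j+1}\ge t_j/8\ge1/g.$$

We now build a tree in which each node $v$ has a level and a value $z_v$. The root has level $0$ and value $1$. Nodes of level at least $\Lambda:=J(J-1)$ are leaves. Any other node, of level $\lambda$, has its own unknown vector $u^v$ with $\mathsf Au^v=z_v\mathsf b$. For each $(j,a,\xi)$ it has a child of level $\lambda+j-1$ and value $(h_a^ju^v)(\xi)$.

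The depth is at most $J$, and all levels are below $\Lambda+41J$. Each of the constantly many sequences of indices $j$ accounts for at most $g^{\Lambda+85J}$ leaves. So the tree has polynomial size.

Let $\mathcal A$ be the set of attainable vectors of leaf values, padded with zeros to length $n=g^{\Lambda+86J}$. It is an affine space computable by Gaussian elimination. If it is empty, the formula is unsatisfiable, and we output $\{\mathbf 1_n/n\}$ instead.

If the formula is satisfiable, take each $u^v$ to be $z_v$ times the $0/1$ solution. The values of the children of $v$ are nonnegative integers with sum at most $gz_v$. The leaf vector therefore has norm at most $g^J$.

If the formula is unsatisfiable, we show the following by induction on the height $H$ of a node $v$ of level $\lambda$. Deleting fewer than $g^{\Lambda-\lambda}$ leaves of its subtree leaves norm at least $g^{-H}|z_v|$.

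This is clear when $v$ is a leaf or $z_v=0$. Otherwise choose $(j,a)$ by (11) for $u^v/z_v$. Fewer than $g^{j-1}$ of the corresponding children lose $g^{\Lambda-\lambda-j+1}$ or more leaves. The other children have total modulus at least $|z_v|/g$, and the induction hypothesis applies to them.

At the root we obtain $\operatorname{tail}_{g^\Lambda-1}(z)\ge g^{-J}$ for all $z\in\mathcal A$. Since $n=g^{J^2+85J}$, a sufficiently large $J$ gives $g^J\le n^\varepsilon$ and $g^\Lambda-1\ge n^{1-\varepsilon}$. This proves Proposition 1. ∎
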